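# Sharp penalization rates for a fractional diffusion equation with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional differential equation; Optimal control; Lagrange multiplier; Penalization; Lower bounds

**Abstract.** We consider the optimal control of a time-fractional diffusion equation of order $0<\alpha<1$ in dimension $N$, with constant control bounds, a pointwise upper bound on the state and a strictly feasible control. We show that a square integrable Lagrange multiplier exists for all smooth data if and only if $N=1$ and $\alpha>2/3$. We then penalize the state equation with parameter $\varepsilon$. Suppose that $N\ge2$ or $\alpha<2/3$, that the data are Lipschitz in time, and that the state bound is $C^{1,1}$ in space. The worst-case control error then has the exact order $\varepsilon^{1/(4-(4-N)\alpha)}$ for $N\le3$, $(\varepsilon|\log\varepsilon|)^{1/4}$ for $N=4$, and $\varepsilon^{1/N}$ for $N\ge5$. These exponents cannot be increased for $C^\infty$ data with a constant state bound.

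## 1. Introduction

Fix $0<\alpha<1$, $T>0$ and a bounded connected open set $\Omega\subset\mathbb R^N$ of class $C^2$. With $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, the state $y=\mathbb T(v)$ of a control $v$ is the solution of

$$
\begin{cases}
Ly:=D^\alpha_{RL}y-\Delta y=h+v&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
I^{1-\alpha}y(0^+)=0&\text{in }\Omega.
\end{cases}\tag{1}
$$

We write $Y$ for the state space (Definition 2.1), and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(Q)$. Given $\nu>0$, the control problem is

$$
\min\Big\{J(y,v)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v\|^2:\ y=\mathbb T(v),\ y\in K,\ v\in\mathcal U_{ad}\Big\}.\tag{2}
$$

Mophou and N'Guérékata [1] studied (2) for closed convex sets $K$ and $\mathcal U_{ad}$. They used the penalization method of Lions [2], which Bergounioux [3] and Bergounioux and Tiba [4] had applied to equations of integer order:

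$$
\min_{K\times\mathcal U_{ad}}J_\varepsilon,\qquad J_\varepsilon(y,v)=J(y,v)+\frac1{2\varepsilon}\|Ly-h-v\|^2.\tag{3}
$$

Let $(\bar y,\bar v)$ and $(y_\varepsilon,v_\varepsilon)$ solve (2) and (3), and put

$$
\rho_\varepsilon=\varepsilon^{-1}(Ly_\varepsilon-h-v_\varepsilon),\qquad d_\varepsilon=J(\bar y,\bar v)-J_\varepsilon(y_\varepsilon,v_\varepsilon).
$$

It is proved in [1] that $(y_\varepsilon,v_\varepsilon)\to(\bar y,\bar v)$, without a rate. Under the qualification condition [1, (49)], the family $\rho_\varepsilon$ is also bounded and yields a Lagrange multiplier in $L^2(Q)$. That condition requires feasibility, with controls in a fixed ball, after every small $L^2$ perturbation of the right-hand side of (1).

For parabolic equations with pointwise state constraints, strict feasibility gives multipliers that are measures [5]. Christof and Vexler [6] obtained more regular adjoint states under a compatibility assumption on the state bound. Rates of convergence are known for other regularizations. Krumbiegel and Rösch [7] treated virtual controls, whose role is played in (3) by the residual. Hintermüller, Schiela and Wollner [8] bounded the Moreau–Yosida error in terms of the dimension and the regularity of the state, with numerical evidence of sharpness. Antil, Brown, Verma and Warma [9] analysed the Moreau–Yosida method for parabolic equations that are fractional in space. We know of no earlier upper or lower rate for (3) in the absence of an $L^2$ multiplier.

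Here we determine how far the results of [1] extend for the constraints

$$
K=\{y\in Y:\ y\le\psi\},\qquad \mathcal U_{ad}=\{v\in L^2(Q):\ v_-\le v\le v_+\},
$$

where $v_-<v_+$ are real numbers. For $\beta\in[\alpha,1]$ we use two hypotheses.

**(S)** There are $v_0\in\mathcal U_{ad}$ and $s_0>0$ such that $\mathbb T(v_0)\le\psi-s_0$.

**(H$_\beta$)** The functions $h$, $z_d$, $\psi$ are $\beta$-Hölder in time with values in $L^\infty(\Omega)$, $L^2(\Omega)$, $C(\overline\Omega)$ respectively, and $\psi(t)$ is bounded in $C^{1,1}(\overline\Omega)$.

Set $\gamma=1-\alpha(4-N)/2$. Thus $\gamma>0$ exactly when $N\ge2$ or $\alpha<2/3$. For small arguments, define $\kappa$ and $\omega$ as follows.

| Case | $\kappa(\delta)$ | $\omega=\omega(\varepsilon)$ |
|---|---|---|
| $N=1$, $\alpha>2/3$ | $1$ | $\varepsilon$ |
| $N=1$, $\alpha=2/3$ | $\log(1/\delta)$ | $\varepsilon\log(1/\varepsilon)$ |
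| $N\le3$, $\gamma>0$ | $\delta^{-\gamma/\beta}$ | $\varepsilon^{\beta/(\beta+\gamma)}$ |
| $N=4$, $\beta>\alpha$ | $\delta^{-1/\beta}\log(1/\delta)$ | $(\varepsilon\log(1/\varepsilon))^{\beta/(\beta+1)}$ |
| $N\ge5$, or $N=4$ and $\beta=\alpha$ | $\delta^{2-N/2-1/\beta}$ | $\varepsilon^{2\beta/(2+(N-2)\beta)}$ |

Under (S) and (H$_\beta$) we prove (Theorem 3.2)

$$
d_\varepsilon\le C\omega,\qquad \|v_\varepsilon-\bar v\|\le C\sqrt\omega,\qquad \|\rho_\varepsilon\|\le C\sqrt{\omega/\varepsilon}.
$$

When $\gamma>0$, one fixed problem attains all three bounds for every small $\varepsilon$ (Theorem 3.5). When $\gamma\ge0$, there are $C^\infty$ data with constant bounds that have no $L^2$ multiplier and attain the first and third bounds for $\beta=1$. If $\gamma>0$, such data can also be chosen to attain the second up to an arbitrarily small loss in the exponent (Theorem 3.6).

For $\beta=1$ the rates are not those suggested by the scaling $t\sim|x|^{2/\alpha}$ of the equation. A logarithm appears in dimension four, and from that dimension on the rate does not depend on $\alpha$. Kemppainen, Siljander, Vergara and Zacher [10] found the same critical dimension in a different question, the large-time $L^2$ decay of subdiffusion.

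Section 2 collects estimates for the Green function. Section 3 proves the upper bounds and constructs the examples. Section 4 lists what remains open.

## 2. Preliminaries

Positive constants $c,C$ are independent of the small parameters, and $\asymp$ denotes a two-sided bound. We assume $0\in\Omega$ and set

$$
P_0=(0,T),\qquad r(x,t)=\big((T-t)^\beta+|x|^2\big)^{1/2}.
$$

In every row of the table, $\varepsilon\kappa(\omega)\asymp\omega$. If $\gamma\ge0$, then $\varepsilon=o(\omega)$. If $\gamma>0$, there is $q\in(0,1/2)$ such that

$$
\kappa(\lambda\delta)\ge\lambda^{-q}\kappa(\delta)\quad(0<\lambda\le1),\qquad \varepsilon\le C\omega^{1+q}.\tag{4}
$$

**Definition 2.1.** Let $I^{1-\alpha}y(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}y(s)\,ds$ and $D^\alpha_{RL}=\partial_tI^{1-\alpha}$. The space $Y$ consists of the functions $y\in L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$ for which $I^{1-\alpha}y$ belongs to $H^1(0,T;L^2(\Omega))$ and vanishes at $t=0$.

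The operator $L:Y\to L^2(Q)$ is bijective and

$$
\|y\|_{L^2(0,T;H^2(\Omega))}+\|D^\alpha_{RL}y\|\le C\|Ly\|\tag{5}
$$

(see [1, Theorem 2.10]). We put $S=L^{-1}$ and $\|y\|_Y=\|Ly\|$.

Let $f_\sigma$ be the probability density on $(0,\infty)$ with Laplace transform $e^{-\sigma z^\alpha}$, so that $f_\sigma(t)=\sigma^{-1/\alpha}f_1(t\sigma^{-1/\alpha})$. The function $f_1$ is bounded and positive, and for some $c_\alpha>0$,

$$
\log f_1(t)\sim-c_\alpha t^{-\alpha/(1-\alpha)}\qquad(t\to0)\tag{6}
$$

(see [11, Chapter 2]). Let $k_\sigma(x,x')$ be the kernel of the Dirichlet heat semigroup $e^{\sigma\Delta}$. Taking Laplace transforms gives the usual subordination formula

$$
Sw(t)=\int_0^tR(s)w(t-s)\,ds,\qquad R(t)=\int_0^\infty f_\sigma(t)e^{\sigma\Delta}\,d\sigma .
$$

The kernel of $R(t)$ is $G(x,x',t)=\int_0^\infty f_\sigma(t)k_\sigma(x,x')\,d\sigma$. In particular $S$ preserves positivity. We extend $G$ by zero to $t\le0$ and set $G_0(x,t)=G(0,x,T-t)$.

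The following properties are of a standard kind; compare [12] for the whole space.

**Lemma 2.2.**

1. *As operators on $L^\infty(\Omega)$, $R(t)$, $\Delta R(t)$ and $\Delta\int_0^tR(s)\,ds$ have norms at most $Ct^{\alpha-1}$, $Ct^{-1}$ and $2$.*
2. *On $\{x\ne x'\}\times\mathbb R$ the function $G$ is $C^\infty$, and it is positive for $t>0$. It extends holomorphically in $t$ to a sector $|\arg t|<\vartheta_0$. The extension is bounded for bounded $t$ and $(x,x')$ in compact subsets of $\{x\neq x'\}$.*
3. *Let $b=\alpha/(2-\alpha)$. There is a positive continuous function $A$ on $\{0<|x|<\frac12\operatorname{dist}(0,\partial\Omega)\}$ such that $t^b\log G(0,x,t)\to-A(x)$ locally uniformly as $t\to0^+$.*

**Proof.** Fix $\vartheta$ with $\pi/2<\vartheta<\min(\pi,\pi/(2\alpha))$. Invert the Laplace transform along the arc $|z|=1/|t|$, $|\arg z|\le\vartheta$, continued by the rays $\arg z=\pm\vartheta$. This shows that $f_0(t)=0$ and that $f_\sigma$ is holomorphic in a sector, where

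$$
|f_\sigma(t)|+|t|^\alpha|\partial_\sigma f_\sigma(t)|\le C|t|^{-1}\exp(-c\sigma|t|^{-\alpha}).\tag{7}
$$

Since $\Delta R(t)=-\int_0^\infty\partial_\sigma f_\sigma(t)e^{\sigma\Delta}d\sigma$, the first two bounds in (1) of the lemma follow. The third follows from the same integration by parts, because $\sigma\mapsto\int_0^tf_\sigma$ decreases from $1$ to $0$.

On compact subsets of $\{x\ne x'\}$, every spatial derivative of $k_\sigma$ is $O(\sigma^m)$ for every $m\ge0$, by the Gaussian bound and interior regularity. By (7), the corresponding derivative of $G$ is $O(|t|^{\alpha(m+1)-1})$ in the sector. Cauchy's estimates give the second assertion.

Let $k^0_\sigma$ be the Gaussian kernel. The maximum principle gives $k_\sigma(0,x)\le k_\sigma^0(x)$, and $k_\sigma(0,x)\ge\frac12k_\sigma^0(x)$ for small $\sigma$ and the stated range of $x$. Substitute $\sigma=t^b\varsigma$ in the formula for $G$ and use (6). Laplace's method gives the third assertion, with

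$$
A(x)=\min_{\varsigma>0}\big(c_\alpha\varsigma^{1/(1-\alpha)}+|x|^2/(4\varsigma)\big).\qquad\square
$$

Let $B$ be a ball centred at $0$ with $\overline B\subset\Omega$. If $u$ is supported in a fixed compact subset of $(\Omega\setminus\overline B)\times[0,T]$, Lemma 2.2 gives

$$
\|Su\|_{C^m(\overline B\times[0,T])}\le C_m\|u\|,\qquad Su(P_0)=\langle G_0,u\rangle.\tag{8}
$$

For small $\delta>0$ put $\tau=\delta^{1/\beta}$. Extending functions by zero to negative times, define

$$
M_\delta w(t)=\frac1\tau\int_0^\tau e^{\delta\Delta}w(t-s)\,ds.
$$

This operator preserves positivity, commutes with $S$, and is a contraction in every $L^p(Q)$.

**Lemma 2.3.** *For $w\in L^2(Q)$ we have $\|M_\delta Sw\|_{L^\infty(Q)}\le C\kappa(\delta)^{1/2}\|w\|$.*

**Proof.** Since $k_\sigma\le k^0_\sigma$, the kernel of $M_\delta S$ is dominated by a convolution kernel on $\mathbb R^N\times(0,\infty)$ with Fourier–Laplace transform

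$$
\frac{1-e^{-\tau z}}{\tau z}\cdot\frac{e^{-\delta|\xi|^2}}{z^\alpha+|\xi|^2}.
$$

Apply the Cauchy–Schwarz inequality and Plancherel's theorem on $\operatorname{Re}z=1$. The square of the operator norm is at most

$$
C\int_{\operatorname{Re}z=1}\min(1,|\tau z|^{-2})\int_{\mathbb R^N}\frac{e^{-2\delta|\xi|^2}}{(|z|^\alpha+|\xi|^2)^2}\,d\xi\,|dz|.
$$

The inner integral is at most $C|z|^{\gamma-1}$ if $N\le3$, $C\log(2+\delta^{-1}|z|^{-\alpha})$ if $N=4$, and $C\delta^{2-N/2}$ if $N\ge5$. For $N\le3$, integration in $z$ gives $C$, $C\log(1/\tau)$ or $C\tau^{-\gamma}$ according to the sign of $\gamma$. For $N=4$ it gives $C\tau^{-1}\log(2+\tau^\alpha/\delta)$, and for $N\ge5$ it gives $C\tau^{-1}\delta^{2-N/2}$. Each is $O(\kappa(\delta))$. $\square$

**Lemma 2.4.** *Let $\gamma\ge0$. For small $\delta$ there is $\zeta_\delta\in Y$ such that $\zeta_\delta\ge0$, $\zeta_\delta\ge1$ on $\{r^2\le\delta\}$, and $\|L\zeta_\delta\|\le C\kappa(\delta)^{-1/2}$.*

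**Proof.** Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Consider $\zeta=\chi((T-t)/\tau)X(x)$, where $X\ge0$ equals $1$ for $|x|\le\sqrt\delta$. The fractional derivative of the time factor vanishes for $t<T-2\tau$ and is $O(\tau^{-\alpha})$ elsewhere. With $\varrho=\tau^{\alpha/2}\ge\sqrt\delta$ we therefore have

$$
\|L\zeta\|^2\le C\tau\big(\varrho^{-4}\|X\|_{L^2(\Omega)}^2+\|\Delta X\|_{L^2(\Omega)}^2\big).
$$

If $N\le3$, the choice $X=\chi(|x|/\varrho)$ gives $C\tau^\gamma$. In the last row of the table, $X=\chi(|x|/\sqrt\delta)$ gives $C\tau\delta^{N/2-2}$.

If $N=4$ and $\beta>\alpha$, put $\Lambda=\log(\varrho/\sqrt\delta)\asymp\log(1/\delta)$ and $X=\chi(1+\Lambda^{-1}\log(|x|/\sqrt\delta))$. Then $X\le C\Lambda^{-1}\log^+(\varrho/|x|)$. Also $\Delta X$ is supported in $\sqrt\delta\le|x|\le\varrho$, where $|\Delta X|\le C\Lambda^{-1}|x|^{-2}$. This gives $C\tau/\Lambda$.

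Finally let $\gamma=0$. Let $\zeta^j$ be the function built for $N\le3$ with $\tau$ replaced by $\tau_j=2^j\tau$. Here $0\le j<n$, with $n\asymp\log(1/\delta)$ chosen so that all supports lie in $\Omega\times(0,T]$. Then $|L\zeta^j|\le C\tau_j^{-\alpha}$, and the support of $L\zeta^j$ has measure at most $C\tau_j^{2\alpha}$. Hence $|\langle L\zeta^i,L\zeta^j\rangle|\le C2^{-\alpha|i-j|}$, and the average $\zeta_\delta$ of the $\zeta^j$ satisfies $\|L\zeta_\delta\|^2\le C/n$. $\square$

**Lemma 2.5.** *Let $E_0\subset(\Omega\setminus\overline B)\times(0,T/4)$ be compact and let $0<\varkappa<1$. There is $\ell\in(0,T/4)$ such that, with $Z=\overline B\times[T/2,T-\ell]$,*

$$
|Su(P_0)|\le C\|Su\|_{L^1(Z)}^{1-\varkappa}
$$

*for all $u$ supported in $E_0$ with $\|u\|\le1$.*

**Proof.** By Lemma 2.2, $t\mapsto Su(0,t)$ extends to a holomorphic function in a disc $|t-T|<2r_1$, with $r_1<T/8$ and a bound independent of $u$. For $\ell<r_1$, slit the disc $|t-T+\ell|<r_1$ along $[T-\ell-r_1,T-\ell]$. The harmonic measure of the slit at $T$ is $1-\frac4\pi\arctan\sqrt{\ell/r_1}$, which exceeds $1-\varkappa/2$ for small $\ell$. The two-constants theorem [13, Section 4.3] gives

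$$
|Su(P_0)|\le C\|Su\|_{L^\infty(Z)}^{1-\varkappa/2}.
$$

Interpolation with (8), for large $m$, gives $\|Su\|_{L^\infty(Z)}\le C\|Su\|_{L^1(Z)}^{1-\varkappa/2}$. $\square$

## 3. Optimal control

Under (S), problems (2) and (3) have unique solutions, since they are strongly convex in the variables $v$ and $w=Ly-h-v$. As in [1, Theorem 3.8], a *multiplier* is a function $\bar\rho\in L^2(Q)$ such that, with $\bar p=S^*(\bar y-z_d)$,

$$
\langle L(y-\bar y),\bar p+\bar\rho\rangle\ge0\quad\forall y\in K,\qquad
\langle\nu\bar v-\bar\rho,v-\bar v\rangle\ge0\quad\forall v\in\mathcal U_{ad}.\tag{9}
$$

**Proposition 3.1.** *Assume (S). Then*

$$
\tfrac\nu2\|v_\varepsilon-\bar v\|^2+\tfrac\varepsilon2\|\rho_\varepsilon\|^2\le d_\varepsilon.\tag{10}
$$

*If a multiplier exists, then $d_\varepsilon\le\frac\varepsilon2\|\bar\rho\|^2$. If $d_\varepsilon\asymp\omega$, then $\|\rho_\varepsilon\|^2\asymp\omega/\varepsilon$.*

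**Proof.** Expanding the quadratic functional $J_\varepsilon$ about its minimizer and evaluating at $(\bar y,\bar v)$ gives (10). If (9) holds, convexity gives $J(y,v)-J(\bar y,\bar v)\ge-\langle\bar\rho,w\rangle$ on $K\times\mathcal U_{ad}$, and the second assertion follows.

For the last one, use $(y_\varepsilon,v_\varepsilon)$ as a competitor for the parameter $\lambda\varepsilon$:

$$
d_{\lambda\varepsilon}\ge d_\varepsilon-(\lambda^{-1}-1)\tfrac\varepsilon2\|\rho_\varepsilon\|^2.
$$

If $d_\varepsilon\asymp\omega$, we can fix $\lambda\in(0,1)$ such that $d_{\lambda\varepsilon}\le d_\varepsilon/2$ for small $\varepsilon$. Thus $\varepsilon\|\rho_\varepsilon\|^2\ge c\omega$, and the reverse bound is (10). $\square$

**Theorem 3.2.** *Assume (S) and (H$_\beta$). For small $\varepsilon$,*

$$
d_\varepsilon\le C\omega,\qquad
\|v_\varepsilon-\bar v\|+\|y_\varepsilon-\bar y\|_Y\le C\sqrt\omega,\qquad
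\|\rho_\varepsilon\|\le C\sqrt{\omega/\varepsilon}.
$$

*If $N=1$ and $\alpha>2/3$, a multiplier exists.*

**Proof.** Let $v_*$ be the point of $[v_-,v_+]$ nearest to $0$, and let $y_*=\mathbb T(v_*)$. Lemma 2.2 gives

$$
\|y_*(t+s)-y_*(t)\|_\infty\le C\big(s^\beta+(t+s)^\alpha-t^\alpha\big),\qquad \|\Delta y_*(t)\|_\infty\le C.\tag{11}
$$

For the second bound, write

$$
\Delta y_*(t)=\int_0^t\Delta R(s)\big(h(t-s)-h(t)\big)ds+\Delta\int_0^tR(s)\,ds\,\big(h(t)+v_*\big).
$$

Take $(y,v)\in K\times\mathcal U_{ad}$ and $w=Ly-h-v$. We compare $v$ with

$$
\tilde v=v_*+M_\delta(v-v_*).
$$

Since $M_\delta$ is positive and $M_\delta1\le1$, we have $\tilde v\in\mathcal U_{ad}$. Since $v_*(v-v_*)\ge0$ and $M_\delta$ contracts both $L^1$ and $L^2$, we also have $\|\tilde v\|\le\|v\|$.

*The state constraint.* Every control in $\mathcal U_{ad}$ has a state bounded by $Ct^\alpha$. By (S), there is therefore $t_0>0$ such that all these states satisfy the constraint for $t\le t_0$.

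For $t\ge t_0$ we use $y=y_*+S(v-v_*)+Sw\le\psi$ and get

$$
\mathbb T(\tilde v)\le M_\delta\psi+(y_*-M_\delta y_*)+\|M_\delta Sw\|_\infty .
$$

Condition (S) implies $\psi\ge0$ on $\Sigma$. As $\Delta\psi$ is bounded, the maximum principle gives $e^{\delta\Delta}\psi(t)\le\psi(t)+C\delta$. Since $\tau^\beta=\delta$, it follows that $M_\delta\psi\le\psi+C\delta$ for $t\ge t_0$. By (11), $|y_*-M_\delta y_*|\le C\delta$ for $t\ge t_0$. Lemma 2.3 now yields

$$
\mathbb T(\tilde v)\le\psi+\theta\quad\text{in }Q,\qquad \theta=C\big(\delta+\kappa(\delta)^{1/2}\|w\|\big).
$$

*The cost.* Put $j(v)=J(\mathbb T(v),v)$, $f=S(v-v_*)$ and $z=z_d-y_*$. As $M_\delta$ is a contraction,

$$
j(\tilde v)-j(v)\le\langle z,f-M_\delta f\rangle.
$$

By (5), $\|f-e^{\delta\Delta}f\|\le\delta\|\Delta f\|\le C\delta$. The function $f_1=e^{\delta\Delta}f$ is uniformly bounded. Moving the time shift onto $z$ and using (11), we obtain for $0<s<\tau$

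$$
|\langle z,f_1-f_1(\cdot-s)\rangle|\le C\int_0^{T-s}\|z(t+s)-z(t)\|_{L^2(\Omega)}dt+Cs\le Cs^\beta.
$$

Hence $j(\tilde v)\le j(v)+C\delta$. Moreover $y=\mathbb T(v)+Sw$ gives $j(v)\le J(y,v)+C\|w\|$.

*Conclusion.* As usual, we restore feasibility by mixing with the Slater point. The control $(s_0\tilde v+\theta v_0)/(s_0+\theta)$ is feasible for (2), and $j$ is Lipschitz on $\mathcal U_{ad}$. Therefore

$$
J(\bar y,\bar v)\le J(y,v)+C\delta+C\kappa(\delta)^{1/2}\|w\|\le J_\varepsilon(y,v)+C\big(\delta+\varepsilon\kappa(\delta)\big).
$$

Taking $\delta=\omega$ gives $d_\varepsilon\le C\omega$. The other estimates follow from (10) and $L(y_\varepsilon-\bar y)=v_\varepsilon-\bar v+\varepsilon\rho_\varepsilon$.

If $N=1$ and $\alpha>2/3$, letting $\delta\to0$ in Lemma 2.3 shows that $S$ maps $L^2(Q)$ boundedly into $L^\infty(Q)$. Then $v_0$ remains feasible under all small $L^2$ perturbations of the equation. So [1, (49)] holds, and [1, Theorem 3.8] provides a multiplier. $\square$

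We turn to lower bounds. From now on $v_-=0$, $v_+=1$ and $\gamma\ge0$. The examples need two controls with prescribed effects at $P_0$.

**Lemma 3.3.** *After a rotation of coordinates, there are bounded functions $\phi_0,\phi_1$ with compact support in $(\Omega\setminus\{0\})\times(0,T/4)$ such that*

$$
S\phi_0(P_0)=1,\qquad S\phi_1(P_0)=0,\qquad \nabla S\phi_1(P_0)=-2\mathbf e_1 .
$$

**Proof.** The existence of $\phi_0$ follows from $G_0>0$. Suppose that $S\phi(P_0)=0$ always implies $\nabla S\phi(P_0)=0$. Then, for some constant vector $\mathbf a$,

$$
\nabla_xG(0,x',s)=\mathbf a\,G(0,x',s)\qquad(x'\ne0,\ 3T/4<s<T).
$$

By analyticity this holds for all $s>0$. Taking Laplace transforms gives $\nabla_xk_\sigma(0,x')=\mathbf a\,k_\sigma(0,x')$ for all $\sigma>0$. Integrating against a test function $\varphi$ and letting $\sigma\to0$ gives $\nabla\varphi(0)=\mathbf a\varphi(0)$ for every $\varphi$, which is absurd. A rotation and a scaling now provide $\phi_1$. $\square$

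Fix $\bar v,\chi_0\in C_c^\infty((\Omega\setminus\{0\})\times(0,T/4))$ such that

- $0\le\bar v\le\frac12$, and $\bar v=\frac12$ on the supports of $\phi_0$ and $\phi_1$;
- $0\le\chi_0\le1$, and $\chi_0=1$ on the support of $\bar v$.

Let $E_0=\operatorname{supp}\chi_0$. Fix $x_*\ne0$ in the domain of $A$, and choose $B$ so small that $x_*\notin\overline B$ and $\overline B\times[0,T]$ does not meet $E_0$.

Each example is specified by three functions:

- $F\in C^\infty(\overline Q)$, vanishing to infinite order at $t=T$ and supported in a compact set $E$ with $E_0\subset E\subset(\Omega\setminus\overline B)\times(0,T]$;
- $\Phi\in C(\overline Q)$, nonnegative, with all its zeros in $\overline B\times[T/2,T]$;
- $\bar y\in Y$.

The data are then

$$
h=L\bar y-\bar v,\qquad z_d=\bar y+L^*(\nu\bar v+F),\qquad \psi=\bar y+\Phi.\tag{12}
$$

Here $L^*\varphi=-\frac1{\Gamma(1-\alpha)}\int_t^T(s-t)^{-\alpha}\partial_s\varphi\,ds-\Delta\varphi$. For $\varphi=\nu\bar v+F$, this function belongs to $C^\infty(\overline Q)$ and satisfies $\langle L^*\varphi,y\rangle=\langle\varphi,Ly\rangle$ on $Y$.

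Condition (S) holds with $v_0=0$. Indeed $\psi-\mathbb T(0)=\Phi+S\bar v$, and $S\bar v$ is nonnegative everywhere and is continuous and positive near the zeros of $\Phi$.

We describe a pair $(y,v)$ by $u=v-\bar v$ and $\zeta=-S(Ly-h-v)$, so that $y-\bar y=Su-\zeta$. The pair lies in $K\times\mathcal U_{ad}$ exactly when

$$
0\le\bar v+u\le1,\qquad Su-\zeta\le\Phi .
$$

We then call $(u,\zeta)$ *admissible*. Put

$$
W(u,\zeta)=\langle F,u\rangle-\frac1{2\varepsilon}\|L\zeta\|^2 .
$$

Expanding the squares and using (12) gives

$$
J_\varepsilon(y,v)-J(\bar y,\bar v)=-W(u,\zeta)+\langle\nu\bar v+F,L\zeta\rangle+\tfrac12\|Su-\zeta\|^2+\tfrac\nu2\|u\|^2.\tag{13}
$$

An admissible $u$ is nonnegative outside the support of $\bar v$. Replacing $u$ by $\mathbf 1_Eu$ therefore preserves admissibility, leaves $W$ unchanged and does not increase $\|u\|$.

**Proposition 3.4.** *Suppose that the data (12) satisfy (H$_\beta$) and the following conditions.*

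*(a) $\langle F,u\rangle\le0$ whenever $(u,0)$ is admissible and $u$ is supported in $E$.*

*(b) There is a bounded $\phi$ such that $\langle F,\phi\rangle=1$, $0\le\bar v+\theta\phi\le1$ for small $\theta>0$, and $\Phi\ge cr^2$ on $\{S\phi>0\}$.*

*Then $(\bar y,\bar v)$ solves (2), $d_\varepsilon\asymp\omega$, $\|\rho_\varepsilon\|\asymp\sqrt{\omega/\varepsilon}$, and no multiplier exists.*

**Proof.** Optimality follows from (a) and (13). For a small fixed $\lambda>0$, take

$$
u=\lambda\omega\phi,\qquad \zeta=\lambda\omega\|S\phi\|_\infty\zeta_\omega.
$$

This couple is admissible. On $\{r^2\le\omega\}$ we have $Su\le\zeta$, and elsewhere $Su\le\Phi$ by (b). Lemma 2.4 gives $\|L\zeta\|\le C\lambda\sqrt{\varepsilon\omega}=o(\omega)$. By (13),

$$
d_\varepsilon\ge(\lambda-C\lambda^2)\omega-o(\omega)\ge c\omega .
$$

The remaining assertions follow from Theorem 3.2, Proposition 3.1 and $\omega/\varepsilon\to\infty$. $\square$

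In the situation of Proposition 3.4, let $(u,\zeta)$ be the couple of $(y_\varepsilon,v_\varepsilon)$, with $u$ replaced by $\mathbf 1_Eu$. Theorem 3.2 and (13) give

$$
\|L\zeta\|\le C\sqrt{\varepsilon\omega},\qquad |W(u,\zeta)-d_\varepsilon|\le C\big(\|v_\varepsilon-\bar v\|^2+\sqrt{\varepsilon\omega}\big).\tag{14}
$$

By minimality, every admissible $(u',\zeta')$ with $\|L\zeta'\|=O(\sqrt{\varepsilon\omega})$ satisfies

$$
W(u',\zeta')\le W(u,\zeta)+C\big(\|v_\varepsilon-\bar v\|^2+\|u'\|^2+\sqrt{\varepsilon\omega}\big).\tag{15}
$$

A lower bound for $d_\varepsilon$ does not by itself bound the control error from below. In the next two proofs we show that a control too close to $\bar v$ would contradict (15). The first example uses a state bound that is asymmetric at every scale near $P_0$.

**Theorem 3.5.** *Let $\gamma\ge0$ and $\alpha\le\beta\le1$. There are data satisfying (S) and (H$_\beta$) for which $d_\varepsilon\asymp\omega$ and $\|\rho_\varepsilon\|\asymp\sqrt{\omega/\varepsilon}$. If $\gamma>0$, the same data satisfy*

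$$
\|v_\varepsilon-\bar v\|\asymp\|y_\varepsilon-\bar y\|_Y\asymp\sqrt\omega\qquad\text{as }\varepsilon\to0.
$$

**Proof.** Take

$$
\bar y=0,\qquad F=\chi_0G_0,\qquad E=E_0,\qquad \Phi=r^2-\tfrac12x_1r .
$$

Then $\frac12r^2\le\Phi\le\frac32r^2$. The spatial Hessian of $\Phi$ is bounded. Since $|x_1|\le r$, the function $\Phi$ is Lipschitz in $(T-t)^\beta$. So (H$_\beta$) holds.

If $(u,0)$ is admissible and $u$ is supported in $E$, then $u\ge0$ where $\chi_0<1$. Hence $\langle F,u\rangle\le Su(P_0)\le\Phi(P_0)=0$. Condition (b) holds with $\phi=\phi_0$, and Proposition 3.4 gives the first assertion.

Let $\gamma>0$ and let $(u,\zeta)$ be as in (14). With small constants $\lambda,\lambda'\in(0,1)$ to be chosen, put

$$
r_0=\sqrt{\lambda\omega},\qquad \xi=\lambda'r_0 .
$$

Suppose that $\|v_\varepsilon-\bar v\|\le\xi$ for arbitrarily small $\varepsilon$. The constants $C$ below do not depend on $\lambda,\lambda'$.

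Choose $\varphi\in C_c^\infty(B)$ with $0\le\varphi\le1$ and $\varphi(0)=1$, and let $\Theta(x)=x+\xi\varphi(x)\mathbf e_1$. This diffeomorphism is $O(\xi)$-close to the identity in $C^2$. By (5) and (8),

$$
\|L(\zeta\circ\Theta)\|\le(1+C\xi)\|L\zeta\|,\qquad |(Su)\circ\Theta-Su|\le C\xi^2 .
$$

We have $\partial_1\Phi\le2x_1-r/2$ and $1-\varphi\le Cr$. Composing $Su-\zeta\le\Phi$ with $\Theta$ therefore gives

$$
Su-\zeta\circ\Theta\le\Phi+\xi\big(2x_1-\tfrac12r\big)+C\xi r^2+C\xi^2.\tag{16}
$$

Define

$$
\tilde u=u+\xi\phi_1+\tfrac18\xi r_0\phi_0,\qquad \tilde\zeta=\zeta\circ\Theta+\tfrac14\xi r_0\,\zeta_{\lambda\omega}.
$$

The functions $S\phi_0,S\phi_1$ are bounded, and smooth near $P_0$. Thus $S\phi_1\le-2x_1+Cr^2$ and $S\phi_0\le1+Cr$ throughout $Q$. For small $\varepsilon$, (16) implies

$$
S\tilde u-\tilde\zeta\le(1+C_1\xi)\Phi+C\xi^2+\xi\big(\tfrac18r_0-\tfrac14r-\tfrac14r_0\zeta_{\lambda\omega}\big).
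$$

By Lemma 2.4, $r+r_0\zeta_{\lambda\omega}\ge r_0$. So for small $\lambda'$ the right-hand side is at most $(1+C_1\xi)\Phi$.

Set $(u',\zeta')=(\tilde u,\tilde\zeta)/(1+C_1\xi)$. The function $u'$ is a convex combination of $u$ and $(\phi_1+r_0\phi_0/8)/C_1$. If $C_1$ is large enough, $(u',\zeta')$ is therefore admissible. Moreover $\|u'\|\le C\xi$. Since $\langle F,\phi_1\rangle=0$ and $\langle F,\phi_0\rangle=1$,

$$
\langle F,u'\rangle\ge\langle F,u\rangle+\tfrac18\xi r_0-C\xi^2.
$$

By (4) and Lemma 2.4, $\|L\zeta_{\lambda\omega}\|\le C\lambda^{q/2}\sqrt{\varepsilon/\omega}$. With (14) this gives

$$
\frac1{2\varepsilon}\big(\|L\zeta'\|^2-\|L\zeta\|^2\big)\le C\xi\omega+C\lambda^{q/2}\xi r_0+C\xi^2 .
$$

Insert these estimates in (15) and divide by $\xi r_0=\lambda\lambda'\omega$. We obtain

$$
\tfrac18\le C\lambda^{q/2}+C\lambda'+o(1),
$$

which is false for small $\lambda,\lambda'$. Hence $\|v_\varepsilon-\bar v\|\ge c\sqrt\omega$ for all small $\varepsilon$. The bound for the state follows because $\varepsilon\|\rho_\varepsilon\|=o(\sqrt\omega)$. $\square$

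The state bound just used is not $C^2$. For smooth data we use a different mechanism. A second contact set $Z$ prevents the early control from raising the state at $P_0$ at low cost. The penalized solution must then act close to the final time and away from $x=0$, where $G_0$ is exponentially small.

**Theorem 3.6.** *Let $\gamma\ge0$, $\beta=1$ and $\eta>0$. There are $h,z_d\in C^\infty(\overline Q)$ such that problem (2), with the constraints $y\le1$ and $0\le v\le1$, satisfies (S) and has no multiplier. For these data,*

$$
d_\varepsilon\asymp\omega,\qquad \|\rho_\varepsilon\|\asymp\sqrt{\omega/\varepsilon}.
$$

*If $\gamma>0$, then in addition $\|v_\varepsilon-\bar v\|\ge\omega^{1/2+\eta}$ for all small $\varepsilon$.*

**Proof.** We may assume that $\eta<1/2$, and that $\eta<q$ if $\gamma>0$.

*Step 1: the data.* Take $\ell$ and $Z$ from Lemma 2.5 with $\varkappa=\eta/4$, and put $n=1/\eta-3/2$. Let $E_1\subset(\Omega\setminus\overline B)\times(T-\ell/2,T]$ be a small closed half-ball centred at $P_*=(x_*,T)$. Choose $g\in C^\infty(\overline Q)$ with $0<g\le1$ away from $P_*$, $g=1$ outside $E_1$, and

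$$
g(P)=\exp\big(-A(x_*)|P-P_*|^{-b}/n\big)\quad\text{near }P_* .
$$

By Lemma 2.2, the logarithm of the $L^2$ norm of $G_0$ on the half-ball of radius $\varrho$ about $P_*$ is asymptotic to $-A(x_*)\varrho^{-b}$. For the lower estimate, restrict to $T-t\ge\varrho-\varrho^2$. Consequently

$$
V(\mu):=\|G_0\|_{L^2(\{g\le\mu\})}=\mu^{n+o(1)}\qquad(\mu\to0).\tag{17}
$$

Choose a nonnegative $\Phi\in C^\infty(\overline Q)$ with zero set $Z\cup\{P_0\}$, equal to $r^2$ near $P_0$ and to $1$ outside a compact subset of $\Omega\times(0,T]$. Then $\Phi\ge cr^2$ for $t\ge T-\ell/2$. Set

$$
\bar y=1-\Phi,\qquad E=E_0\cup E_1,\qquad F=\chi_0\big(G_0+S^*\mathbf 1_Z\big)+(1-g)G_0 .
$$

By Lemma 2.2, $F$ is smooth and vanishes to infinite order at $t=T$. Since $\bar y$ vanishes near $t=0$ and near $\Sigma$, (12) gives $\psi=1$ and $h,z_d\in C^\infty(\overline Q)$.

*Step 2: conditions (a) and (b).* Let $(u,\zeta)$ be admissible with $u=u_0+u_1$, where $u_i$ is supported in $E_i$. Then $u_1\ge0$, and $u_0\ge0$ where $\chi_0<1$. Hence

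$$
\langle F,u\rangle\le Su(P_0)+\int_ZSu_0-\langle gG_0,u_1\rangle .
$$

The control $u_1$ acts after the times in $Z$. So $Su_0=Su\le\zeta$ on $Z$, and therefore $Su_0\le2|\zeta|-|Su_0|$ there. It follows that

$$
\langle F,u\rangle\le Su(P_0)-\|Su_0\|_{L^1(Z)}-\langle gG_0,u_1\rangle+C\|L\zeta\|.\tag{18}
$$

For $\zeta=0$ we have $Su(P_0)\le0$, which proves (a).

For $0<\mu\le1/2$ define $\phi^\mu=V(\mu)^{-2}G_0\mathbf 1_{\{g\le\mu\}}$. Then

$$
\|\phi^\mu\|=V(\mu)^{-1},\qquad S\phi^\mu(P_0)=1,\qquad \langle F,\phi^\mu\rangle\ge1-\mu,
$$

and $S\phi^\mu=0$ for $t\le T-\ell/2$. A positive multiple of $\phi^{1/2}$ satisfies (b). Proposition 3.4 now gives every assertion except the last.

*Step 3: a competitor.* Let $\gamma>0$, and suppose that $\|v_\varepsilon-\bar v\|\le\omega^{1/2+\eta}$ for arbitrarily small $\varepsilon$. Let $(u,\zeta)$ be as in (14), and put $\mu=\omega^{\eta/2}$. By (4) and (17),

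$$
\sqrt{\varepsilon\omega}\le\mu\omega,\qquad V(\mu)=\omega^{1/2-3\eta/4+o(1)}.
$$

From (14) and $d_\varepsilon\asymp\omega$ we get $c\omega\le\langle F,u\rangle\le C_0\omega$. Then (18) gives

$$
Su(P_0)\ge c\omega.\tag{19}
$$

Put $\theta=\min(Su(P_0),2C_0\omega)$. For small $\varepsilon$,

$$
\|u\|\le\mu\sqrt\omega,\qquad \|\theta\phi^\mu\|\le\mu\sqrt\omega,\qquad \|\theta\phi^\mu\|_\infty\le\omega^{3\eta/2+o(1)}\to0 .
$$

We use (8), the bound $\zeta\le S|L\zeta|$, and the inequality $\sqrt\omega\,r\le r^2+\omega\zeta_\omega$. On $B\times[T-\ell/2,T]$ they give

$$
S(\theta\phi^\mu)\le Su+C\mu\sqrt\omega\,r\le(1+C_1\mu)\Phi+S|L\zeta|+C_1\mu\omega\zeta_\omega .
$$

The inequality between the outer terms holds in the rest of $Q$ as well. For $t\le T-\ell/2$ the left-hand side vanishes. On the remaining set $\Phi\ge c$, while the left-hand side tends to zero uniformly. Hence

$$
u'=\frac{\theta\phi^\mu}{1+C_1\mu},\qquad \zeta'=\frac{S|L\zeta|+C_1\mu\omega\zeta_\omega}{1+C_1\mu}
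$$

is an admissible couple. It satisfies $\langle F,u'\rangle\ge\theta-C\mu\omega$ and $\|L\zeta'\|\le\|L\zeta\|+C\mu\sqrt{\varepsilon\omega}$. By (14) and (15),

$$
\theta\le\langle F,u\rangle+C\mu\omega .
$$

In particular $\theta<2C_0\omega$, so $\theta=Su(P_0)$. Returning to (18), we conclude that

$$
\|Su_0\|_{L^1(Z)}+\langle gG_0,u_1\rangle\le C\mu\omega.\tag{20}
$$

*Step 4: the contradiction.* Lemma 2.5 and (20) give

$$
|Su_0(P_0)|\le C\omega^{(1+\eta/2)(1-\eta/4)}=o(\omega).
$$

Let $\Lambda=\log(1/\omega)$ and split $E_1$ along the level $g=\Lambda\mu$. By (17) and (20),

$$
Su_1(P_0)=\langle G_0,u_1\rangle\le V(\Lambda\mu)\|u\|+\frac{C\omega}\Lambda\le\omega^{1+\eta/4+o(1)}+\frac{C\omega}\Lambda=o(\omega).
$$

Thus $Su(P_0)=o(\omega)$, contrary to (19). $\square$

**Corollary 3.7.** *Fix $\Omega$, $T$, $\nu$ and $\alpha$. Problem (2) has a multiplier for all constant control bounds and all $h,z_d,\psi\in C^\infty(\overline Q)$ satisfying (S) if and only if $N=1$ and $\alpha>2/3$.*

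**Proof.** Combine Theorems 3.2 and 3.6. $\square$

## 4. Concluding remarks

Outside the range $N=1$, $\alpha>2/3$, strict feasibility cannot replace the qualification condition of [1], however smooth the data are. The penalized controls still converge, and for $\gamma>0$ their worst-case order under (S) and (H$_\beta$) is exactly $\sqrt\omega$. Time regularity improves the exponent as $\beta$ increases from $\alpha$ to $1$. Theorem 3.6 shows that further smoothness does not improve it.

Two questions are not settled here. For $N=1$ and $\alpha\ge2/3$ we have proved no lower bound for the control error. For $\gamma>0$, we do not know whether $C^\infty$ data can attain the order $\sqrt\omega$ without the loss $\eta$.
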